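# Bottlenecks and the Complexity of Fenced Invariants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *fence condition* of Feldman, Sagiv, Shoham and Wilcox asks that every state just outside an inductive invariant can reach a bad state in a few steps. Published efficiency results combine it with restrictions on the invariant's normal form. We study three conditions that mention no normal form: the invariant has a small circuit; its fence is detected by random testing; and the subgraph of the hypercube that it induces has few *bottlenecks*. Consider propositional systems with a fenced invariant made of polynomially many pieces of polynomial diameter. We prove that any two of the three conditions allow an inductive invariant to be found in expected polynomial time with a SAT oracle. No single one does, unless the polynomial hierarchy collapses. The last two conditions place no bound on the size of the invariant, and under them the algorithm returns an existentially quantified invariant. Under a Diffie–Hellman assumption, it thereby verifies systems that have no inductive invariant of polynomial circuit size.

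## 1 Introduction

Finding inductive invariants is hard even with a SAT oracle, and even when a short invariant exists [Lahiri and Qadeer 2009; Feldman et al. 2020]. To explain when SAT-based inference succeeds, Feldman, Sagiv, Shoham and Wilcox [2021] introduced the fence condition. An invariant $I$ is backwards $k$-fenced if every state at Hamming distance one from $I$ can reach a bad state within $k$ steps. They showed that short fenced invariants in monotone or almost-monotone DNF can be inferred with polynomially many SAT calls. Feldman and Shoham [2022] did the same for fenced invariants that have both a short DNF and a short CNF.

The fence is a geometric hypothesis, yet each of these theorems also needs a syntactic one, inherited from a learning algorithm. This paper asks what has to be added to the fence to make verification efficient, and whether it has to concern syntax at all. We consider three conditions.

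- **Short:** $I$ is computed by a circuit of polynomial size.
- **Testable:** from each state at distance one from $I$, a run of $k$ steps on random inputs hits a bad state with inverse-polynomial probability. Every fence of a deterministic system is testable.
- **Few bottlenecks:** for some inverse polynomial $\phi$, there are only polynomially many disjoint nonempty sets $S\subseteq I$ with at most $\phi|S|$ hypercube edges between $S$ and $I\setminus S$.

**Theorem 1.1.** *Consider propositional systems with a backwards $k$-fenced inductive invariant $I$, where $k$ is polynomial and $I$ is a union of polynomially many sets of polynomial diameter, with distances measured along paths in $I$.*

1. *Under any two of the three conditions, a randomized algorithm with a SAT oracle finds an inductive invariant in expected polynomial time. The result is a circuit if shortness is one of the two, and an existentially quantified circuit otherwise.*
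2. *Under any one condition alone, no randomized polynomial-time algorithm with a SAT oracle can distinguish these systems from unsafe ones, unless the polynomial hierarchy collapses.*

The diameter hypothesis follows from having few bottlenecks. Thus a testable fence and few bottlenecks suffice by themselves, however complicated the invariant is to write down.

The contributions are the following:

- We define the bottleneck number of an invariant and bound it for several classes (§4).
- We show that a testable fence around an invariant with at most $r$ disjoint bottlenecks yields a safety proof in $r+1$ SAT calls of polynomial size, with probability at least $3/4$. Under a Diffie–Hellman assumption, this covers systems with no polynomial-size circuit invariant (§5).
- We give an inference algorithm for short fenced invariants of arbitrary form, provided that they have few bottlenecks, or a testable fence and few pieces of small diameter (§6).
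- We prove the matching hardness results, and unconditional query lower bounds in the bottleneck parameters (§7).

Our algorithms are randomized and their polynomials are large. The upper bounds concern the inference problem and make no claim about existing tools.

## 2 Overview

Let $\Omega_k$ be the set of states that cannot reach a bad state within $k$ steps, viewed as an induced subgraph of the hypercube. An invariant is $k$-fenced exactly when it is *a union of connected components of $\Omega_k$*. A walk in $\Omega_k$ therefore never enters or leaves the invariant, and we can run such a walk without knowing the invariant.

For example, take $3t$ votes $x_i$ and a decision bit $d$, with the invariant
$$\Big(d\wedge\sum_i x_i\ge 2t\Big)\ \vee\ \Big(\neg d\wedge\sum_i x_i\le t\Big).$$
Its shortest DNF and CNF are exponential. As a graph it is simple: it has two components, and a random walk mixes quickly in each.

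### 2.1 Verification Without a Short Invariant

***Can we check that a union of components is inductive when we have no circuit for it?*** Keep a few *anchor* states, and let the candidate consist of the states joined to an anchor by a short path. When the fence is testable, a SAT solver can search for such paths, so it can assert that a state is in the candidate. A counterexample to induction must also assert that the post-state is *outside* the candidate, which appears to need a universal quantifier.

Random walks remove this quantifier. If two states are far apart, the endpoint of a walk reveals which of them it started from. This gives an interactive proof that they are far apart. Once its coins are made public and fixed, the proof becomes an existential formula. Each state that satisfies this formula becomes a new anchor, and the number of bottlenecks bounds the number of anchors.

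### 2.2 Inference by Voting

Without testability, membership in $\Omega_k$ is itself a universal statement, and the solver cannot search for paths. If the invariant is short, we instead let the circuits consistent with our knowledge vote, and try to refute a noticeable fraction of them.

A counterexample to induction $(\sigma,\sigma')$ is guaranteed to achieve this when the vote drops noticeably from $\sigma$ to $\sigma'$. The difficult case is a vote that declines slowly along an exponentially long execution. We then collect states at many different vote levels and start a walk from each. If a walk changes level, many voters separate two states of one component, and they are refuted. If no walk does, then each of these states that lies in $I$ reveals its own bottleneck. So few of them lie in $I$. The average voter accepts about half of them or more, and again many voters are refuted.

## 3 Preliminaries

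***Systems and invariants.*** States are elements of $\{0,1\}^n$, and we identify a circuit with the set it accepts. A system consists of circuits $\mathit{Init}$ and $\mathit{Bad}$ and a next-state circuit $f(x,i)$ with inputs $i$. Its transition relation is $\delta=\{(x,f(x,i))\}$. Any relation given by a formula can be put in this form by adding self-loops, which affects neither invariants nor bounded reachability.

A set $I$ is an *inductive invariant* if $\mathit{Init}\cup\delta(I)\subseteq I\subseteq\neg\mathit{Bad}$. An *inductiveness check* tests these inclusions for a circuit, and returns a violating state or transition if there is one. A *$k$-BMC check* of a state tests whether it lies in $\Omega_k$. Both are SAT calls. A SAT call takes one step and returns a model if one exists.

***The fence.*** Two states are *neighbors* if they differ in one bit. A *path* is a sequence of neighbors and has nothing to do with transitions. The boundary $\partial^-(I)$ is the set of states outside $I$ that have a neighbor in $I$. An inductive invariant $I$ is *backwards $k$-fenced*, or just $k$-fenced, if $\partial^-(I)\cap\Omega_k=\emptyset$.

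***Tools.*** The algorithms rely on the following results.

**Fact 3.1** [Bellare et al. 2000]. *With a SAT oracle, a uniformly random model of a satisfiable circuit can be sampled in expected polynomial time.*

**Fact 3.2** [Goldwasser and Sipser 1986; Babai and Moran 1988; Fürer et al. 1989]. *A promise problem with a two-message private-coin interactive proof has an Arthur–Merlin proof with perfect completeness. That is, there is a polynomial-time predicate $\mathrm{Ver}(u,1^m,\xi,\pi)$, with $|\xi|$ and $|\pi|$ fixed polynomials in $|u|+m$, such that:*

- *if $u$ is a yes-instance, then for every $\xi$ some $\pi$ is accepted;*
- *if $u$ is a no-instance, then for uniform $\xi$ the probability that some $\pi$ is accepted is at most $2^{-m}$.*

**Fact 3.3** [Harper 1964; Hart 1976]. *At least $|S|(n-\log_2|S|)$ hypercube edges leave any nonempty $S\subseteq\{0,1\}^n$.*

## 4 The Bottlenecks of Inductive Invariants

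This section makes the conditions of Theorem 1.1 precise and relates bottlenecks to random walks.

### 4.1 Enclosures and Testing

**Definition 4.1 (Enclosure).** A set $\Omega$ *encloses* $I$ if $I\subseteq\Omega\subseteq\neg\mathit{Bad}$ and $\Omega\cap\partial^-(I)=\emptyset$.

A path in an enclosure lies entirely inside $I$ or entirely outside it. If $I$ is a $k$-fenced invariant, then $\Omega_k$ encloses it.

**Definition 4.2 (Testable).** A $k$-fenced invariant $I$ is *$\rho$-testable* if, from every state of $\partial^-(I)$, a run of $k$ steps on uniformly random inputs visits $\mathit{Bad}$ with probability at least $\rho$. The starting state counts as visited.

**Lemma 4.3.** *In time polynomial in the size of the system, $k$ and $1/\rho$, one can sample a circuit $\Omega$ that always satisfies $\Omega\subseteq\neg\mathit{Bad}$. If $I$ is a $k$-fenced, $\rho$-testable invariant, then $\Omega$ encloses $I$ with probability at least $7/8$.*

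*Proof.* Draw $\lceil(n+3)/\rho\rceil$ input sequences of length $k$. Let $\Omega$ accept the states from which none of these runs visits $\mathit{Bad}$. Then $I\subseteq\Omega_k\subseteq\Omega\subseteq\neg\mathit{Bad}$. Each boundary state is accepted with probability at most $e^{-(n+3)}$, and there are at most $2^n$ of them. ∎

### 4.2 Bottlenecks and Random Walks

For $S\subseteq I$, let $e_I(S)$ be the number of hypercube edges between $S$ and $I\setminus S$. Throughout, $0<\phi\le1$.

**Definition 4.4 (Bottleneck Number).** A nonempty $S\subseteq I$ is a *$\phi$-bottleneck* of $I$ if $e_I(S)\le\phi|S|$. The *bottleneck number* $b_\phi(I)$ is the largest number of pairwise disjoint $\phi$-bottlenecks of $I$.

Every connected component is a bottleneck. The bottleneck number also counts parts that are only weakly attached to the rest.

**Definition 4.5 (Covered).** A set $I$ is *$(r,D)$-covered* if it is a union of at most $r$ sets, in each of which any two states are joined by a path in $I$ of length at most $D$.

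Let $d$ be the power of two with $2n\le d<4n$. One step of the *walk in $\Omega$* picks $j\in\{1,\dots,d\}$ uniformly. It flips bit $j$ if $j\le n$ and the result is in $\Omega$, and otherwise stays put. Let $T$ be the least integer such that $T\ge16n^3/\phi^2$ and $T+1$ is a power of two.

The next lemma is the standard Cheeger argument [see Jerrum and Sinclair 1989], applied to a walk that is stopped when it leaves a set.

**Lemma 4.6 (Escape).** *Let $\Omega$ enclose $I$, and let $A$ be a set of states that contains no $\phi$-bottleneck of $I$. For every $x_0\in I$, the walk $x_0,\dots,x_T$ in $\Omega$ lies entirely in $A$ with probability less than $1/4$.*

*Proof.* The walk stays in $I$. Put $U=A\cap I$, and assume $x_0\in U$. For $h:I\to\mathbb R$ supported on $U$, let $\mathcal E(h)=\sum_{xy}(h(x)-h(y))^2$, where the sum is over the edges inside $I$.

For $\tau>0$, the set $S_\tau=\{x:h(x)^2>\tau\}$ is contained in $U$, so $e_I(S_\tau)\ge\phi|S_\tau|$. Integrating over $\tau$ and applying Cauchy–Schwarz gives
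$$\phi\|h\|^2\le\sum_{xy}\big|h(x)^2-h(y)^2\big|\le\mathcal E(h)^{1/2}\big(2n\|h\|^2\big)^{1/2}.$$
Hence $\mathcal E(h)\ge\phi^2\|h\|^2/(2n)$. Also $\mathcal E(h)\le2n\|h\|^2$, because degrees are at most $n$.

Let $P$ be the transition matrix of the walk, restricted to rows and columns in $U$. It is symmetric, and $\langle h,Ph\rangle=\|h\|^2-\mathcal E(h)/d$. Its eigenvalues therefore lie in $[0,\,1-\phi^2/(8n^2)]$. The probability of staying in $U$ for $T$ steps is
$$\langle\mathbf 1_{x_0},P^{T}\mathbf 1_U\rangle\le2^{n/2}e^{-T\phi^2/(8n^2)}\le2^{n/2}e^{-2n}<1/4.\qquad∎$$

**Corollary 4.7.** *An inductive invariant $I$ with $b_\phi(I)\le r$ is $(r,4T)$-covered.*

*Proof.* Choose a maximal set of states of $I$ at pairwise distance greater than $2T$ in $I$. The balls of radius $T$ around them are disjoint. Each contains a bottleneck, by Lemma 4.6 with $\Omega=I$, so there are at most $r$ centers. By maximality, the balls of radius $2T$ cover $I$. ∎

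### 4.3 Invariants With Few Bottlenecks

Say that $P$ has *expansion* $\alpha$ if $e_P(S)\ge\alpha|S|$ for every $S\subseteq P$ with $|S|\le|P|/2$. By Fact 3.3, every subcube has expansion $1$.

**Lemma 4.8.**

1. *If $I=P_1\cup\dots\cup P_m$ and each $P_i$ has expansion $\alpha\in(0,1]$, then $b_{\alpha/(2m)}(I)\le m$.*
2. *If each state of $I$ has at most $c$ neighbors outside $I$, then $b_{1/2}(I)\le2^{c+1}$.*

*Proof.* (1) Suppose that a nonempty $S\subseteq I$ contains at most half of each $P_i$. Some $i$ has $|S\cap P_i|\ge|S|/m$, and the edges inside $P_i$ give $e_I(S)\ge\alpha|S|/m$. So every bottleneck contains more than half of some $P_i$, and disjoint bottlenecks need different indices.

(2) If $0<|S|\le2^{n-c-1}$, Fact 3.3 gives $e_I(S)\ge(c+1)|S|-c|S|=|S|$. So every bottleneck has more than $2^{n-c-1}$ states. ∎

## 5 Proving Safety Without a Short Invariant

This section treats testable invariants with few bottlenecks. §5.1 gives the algorithm. §5.2 shows that, under a cryptographic assumption, it succeeds where no small circuit invariant exists.

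### 5.1 Anchors

Fix a circuit $\Omega$ and an integer $r\ge1$. For $x\in\Omega$, let $\mu_x$ be the distribution of the walk from $x$ at a uniformly random time in $\{0,\dots,T\}$. Define
$$\mathrm{ov}(x,y)=\sum_z\min\big(\mu_x(z),\mu_y(z)\big),\qquad\omega=\frac1{2r(T+1)}.$$
If the *overlap* $\mathrm{ov}(x,y)$ is positive, then a path in $\Omega$ of length at most $2T$ joins $x$ and $y$.

**Lemma 5.1.** *Let $\Omega$ enclose $I$, with $b_\phi(I)\le r$. Among any $x_1,\dots,x_{r+1}\in I$, two have overlap greater than $\omega$.*

*Proof.* Suppose not. Partition the states into $A_1,\dots,A_{r+1}$ by assigning $z$ to the least $j$ that maximizes $\mu_{x_j}(z)$. For $z\in A_i$ we have $\mu_{x_j}(z)=\min(\mu_{x_i}(z),\mu_{x_j}(z))$. Thus
$$\mu_{x_j}(\neg A_j)\le\sum_{i\ne j}\mathrm{ov}(x_i,x_j)\le r\omega.$$
The expected number of times in $\{0,\dots,T\}$ at which the walk from $x_j$ is outside $A_j$ is therefore at most $(T+1)r\omega=1/2$. So this walk lies entirely in $A_j$ with probability at least $1/2$. By Lemma 4.6, each $A_j$ contains a bottleneck, contradicting $b_\phi(I)\le r$. ∎

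**Lemma 5.2.** *In time polynomial in the size of the circuit $\Omega$, $r$ and $T$, one can sample an existentially quantified circuit $\mathrm{Apart}(x,y)$ with the following properties.*

1. *For every outcome of the sampling and all $x,y\in\Omega$, if $\mathrm{ov}(x,y)=0$ then $\mathrm{Apart}(x,y)$ holds.*
2. *With probability at least $7/8$, all $x,y\in\Omega$ that satisfy $\mathrm{Apart}(x,y)$ have $\mathrm{ov}(x,y)\le\omega$.*

*Proof.* Consider instances $u=(\Omega,x,y,1^T,1^r)$ with $x,y\in\Omega$. Yes-instances have overlap $0$, and no-instances have overlap greater than $\omega$. We use the guessing protocol that Goldreich, Micali and Wigderson [1991] gave for graph non-isomorphism.

The verifier draws $4/\omega$ secret bits. For each bit it sends an independent sample from $\mu_x$ or $\mu_y$, according to the bit. It accepts if the prover returns all the bits. With overlap $0$, each sample determines its bit. In general, the best guess of one bit succeeds with probability
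$$\tfrac12\sum_z\max\big(\mu_x(z),\mu_y(z)\big)=1-\mathrm{ov}(x,y)/2.$$
The bits are independent given the samples, so guessing each separately is optimal. A no-instance is thus accepted with probability at most $(1-\omega/2)^{4/\omega}<1/3$.

Apply Fact 3.2 with $m=2n+3$. Draw a single string $\xi$, and let $\mathrm{Apart}(x,y)$ be $\exists\pi.\,\mathrm{Ver}(u,1^m,\xi,\pi)$. Property 1 is perfect completeness. Property 2 is a union bound over at most $2^{2n}$ pairs. ∎

**Algorithm 1: Inference by anchors.**

1. Sample $\Omega$ by Lemma 4.3 and $\mathrm{Apart}$ by Lemma 5.2. Set $Z\gets\emptyset$.
2. Repeat $r+1$ times:
   - (a) Let $H(y)$ be the formula "some path in $\Omega$ of length at most $2T$ joins $y$ to a state of $Z$".
   - (b) Ask the solver for a state $y$ such that
   $$y\in\mathit{Init}\cup\delta(H)\quad\text{and}\quad\Big(y\notin\Omega\ \vee\ \bigwedge_{z\in Z}\mathrm{Apart}(z,y)\Big).$$
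   - (c) If there is none, **return** $H$. If $y\notin\Omega$, **fail**. Otherwise add $y$ to $Z$.
3. **Fail.**

Both $H$ and $\mathrm{Apart}$ are existential, and they occur only positively in step 2(b). That step is therefore one SAT call of polynomial size.

**Theorem 5.3.** *Algorithm 1 makes at most $r+1$ SAT calls, and runs in time polynomial in the size of the system, $k$, $r$, $1/\phi$ and $1/\rho$. On every system, any $H$ that it returns is an inductive invariant. If the system has a $k$-fenced, $\rho$-testable invariant $I$ with $b_\phi(I)\le r$, then it returns with probability at least $3/4$.*

*Proof.* Suppose that $H$ is returned, and let $y\in\mathit{Init}\cup\delta(H)$. The last query was unsatisfiable, so $y\in\Omega$ and $\mathrm{Apart}(z,y)$ fails for some $z\in Z$. By Lemma 5.2(1), $\mathrm{ov}(z,y)>0$, and hence $y\in H$. Also $H\subseteq\Omega\subseteq\neg\mathit{Bad}$. So $H$ is an inductive invariant, whatever the random choices were.

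Now let $I$ be as stated. With probability at least $3/4$, $\Omega$ encloses $I$ and Lemma 5.2(2) holds. Assume both. If $Z\subseteq I$, then $H\subseteq I$, because paths in $\Omega$ cannot leave $I$. Any $y$ found then lies in $\mathit{Init}\cup\delta(I)\subseteq I\subseteq\Omega$. By induction, $Z\subseteq I$ throughout, and step 2(c) never fails.

The states added to $Z$ have pairwise overlap at most $\omega$. By Lemma 5.1, at most $r$ are added. One of the $r+1$ queries is therefore unsatisfiable. ∎

### 5.2 Systems With No Short Invariant

The hypotheses of Theorem 5.3 might conceivably imply that a short invariant exists. We rule this out under a worst-case form of the decisional Diffie–Hellman assumption against circuits.

**Assumption (DH).** There is a sequence of groups $G_q=\langle g\rangle$, of prime order $p\le2^q$, with the following properties. Elements are uniquely encoded by $q$ bits. Membership and multiplication have circuits of size polynomial in $q$. The sets $\mathrm{DH}=\{(g^a,g^b,g^{ab})\}$ do not.

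**Theorem 5.4.** *Under (DH), there is a sequence of polynomial-size systems that have no inductive invariants of polynomial circuit size, and that Algorithm 1 proves safe in polynomial time, with two SAT calls and probability at least $3/4$.*

*Proof.* We embed the usual rerandomization of Diffie–Hellman triples [see Naor and Reingold 2004] in the hypercube.

*The graph.* Let $\Gamma$ be the graph on $G_q^3$ that joins $(A,B,C)$ to $(Ag^u,B,CB^u)$ and to $(A,Bg^u,CA^u)$, for $u\in\{0,\pm1,\pm2,\pm4,\dots,\pm2^{q-1}\}$. On a triple $(g^a,g^b,g^c)$, these moves shift $a$ or $b$ and preserve $c-ab \bmod p$. The components of $\Gamma$ are thus the level sets of $c-ab$, and $\mathrm{DH}$ is one of them.

*The embedding.* For a triple $t$, let $\langle t\rangle$ be its bits, followed by a parity bit and a final $1$. A *truncation* of a string keeps a prefix and sets the remaining bits to zero. States have the form $(m,w_0,w_1)$, where $m$ is a bit. The *cell* $(t,m)$ consists of the states with first bit $m$ in which $w_m=\langle t\rangle$ and $w_{1-m}$ is a truncation of $\langle t'\rangle$ for some $\Gamma$-neighbor $t'$ of $t$.

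Each cell is connected and has at most $L=(4q+1)(3q+3)$ states. Distinct cells with the same $m$ are non-adjacent, because of the parity bit. A truncation that ends in $1$ is the whole string, so the cells $(t,0)$ and $(t',1)$ are adjacent exactly when $t$ and $t'$ are $\Gamma$-neighbors.

*The system.* Write $\mathrm{root}(t)=(0,\langle t\rangle,0\cdots0)$. The initial state is $\mathrm{root}(1,1,1)$. The bad states are $\mathrm{root}(1,1,g)$ and all states outside the cells. From $\mathrm{root}(A,B,C)$ the system can move to the root of any $\Gamma$-neighbor, or to $\mathrm{root}(A^w,B,C^w)$ for any $0<w<p$. Other states stay put.

Every root of a triple in $\mathrm{DH}$ is reachable. Every other root can reach $\mathit{Bad}$, by scaling $c-ab$ to $1$ and then moving in $\Gamma$. So every inductive invariant contains $\mathrm{root}(t)$ exactly when $t\in\mathrm{DH}$. By (DH), there are no invariants of polynomial circuit size.

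*The invariant.* Let $I$ be the union of the cells of triples in $\mathrm{DH}$. It is an inductive invariant, and its boundary lies in $\mathit{Bad}$. So it is $0$-fenced and $1$-testable. It remains to show that $b_\phi(I)=1$ for an inverse polynomial $\phi$.

The cells of $I$ form a Cayley graph of $\mathbb Z_p^2\times\mathbb Z_2$ with diameter at most $D=2q+1$. Let $S\subseteq I$, and let $F$ be the set of cells contained in $S$. Suppose that $F$ has at most half of the cells. We use the averaging argument of Aldous [1987]. A uniform group element $h$ has $\mathbb E|(F+h)\setminus F|\ge|F|/2$. Each $h$ is a sum of at most $D$ generators, so some generator $h$ has $|(F+h)\setminus F|\ge|F|/(2D)$.

Consider a cell of $(F+h)\setminus F$. If it meets $S$, it contains an edge leaving $S$. If not, it receives such an edge from an adjacent cell of $F$. These edges are distinct, so $|F|\le2D\,e_I(S)$. At most $e_I(S)$ cells outside $F$ meet $S$. Hence $|S|\le L(2D+1)\,e_I(S)$.

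For $\phi=1/(2L(2D+1))$, every bottleneck therefore contains more than half of the cells, and $b_\phi(I)=1$. Apply Theorem 5.3 with $r=1$. ∎

## 6 Inference of Short Invariants

This section treats the two cases in which $I$ has a circuit with at most $s$ gates. They share one algorithm and differ in one subroutine.

### 6.1 Voting at Many Thresholds

Encode circuits with at most $s$ gates by strings of length $\ell=O(s\log(s+n))$, so that every string decodes to a circuit. The algorithm learns constraints on a circuit $C$, and $V$ denotes the set of strings that satisfy all of them. Each constraint can be checked in polynomial time, so $V$ can be sampled by Fact 3.1. Put
$$M=4r,\qquad\Delta=\frac1{16M},\qquad\theta_j=\frac12+4(j-1)\Delta\quad(1\le j\le M),$$
$$R=\frac{2\ell}\Delta,\qquad\lambda=\lceil\log_2(8R)\rceil,\qquad K=\frac{16(n+\lambda+1)}{\Delta^2}.$$
All the thresholds $\theta_j$ lie in $[1/2,3/4)$.

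The algorithm uses a membership test for a set $\Omega$ and a subroutine Link. Link receives disjoint sets $A_1,\dots,A_M$ and states $\sigma_j\in A_j\cap\Omega$. It either finds a path in $\Omega$ from some $\sigma_j$ to a state $y\notin A_j$, or reports nothing. We say that Link *errs* if it reports nothing although more than $r$ of the $\sigma_j$ lie in $I$.

**Algorithm 2: Inference by voting.** Perform up to $R$ rounds, and fail if none returns. A round ends as soon as it learns a constraint.

1. If $V=\emptyset$, **fail**. Otherwise draw $K$ independent uniform members of $V$. Let $v(x)$ be the fraction of them that accept $x$.
2. For $j=1,\dots,M$, run an inductiveness check on $H_j=\{x:v(x)\ge\theta_j\}$.
   - (a) If it passes, **return** $H_j$.
   - (b) If it gives $x\in\mathit{Init}\setminus H_j$, learn "$x\in C$".
   - (c) If it gives $x\in H_j\cap\mathit{Bad}$, learn "$x\notin C$".
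   - (d) Otherwise it gives a transition $(\sigma_j,\sigma_j')$ leaving $H_j$. If $v(\sigma_j)-v(\sigma'_j)\ge\Delta$, learn "$\sigma_j\in C\Rightarrow\sigma'_j\in C$".
   - (e) If $\sigma_j\notin\Omega$, learn "$\sigma_j\notin C$".
3. Call Link with the *bands* $A_j=\{x:|v(x)-\theta_j|<2\Delta\}$. If it joins $\sigma_j$ to $y\notin A_j$, learn "$\sigma_j\in C\Leftrightarrow y\in C$".
4. Otherwise learn "$C$ contains at most $r$ of $\sigma_1,\dots,\sigma_M$".

The bands are disjoint. When step 3 is reached, $v(\sigma_j)<v(\sigma_j')+\Delta$ for every $j$, so
$$\theta_j\le v(\sigma_j)<\theta_j+\Delta.\tag{1}$$
In particular $\sigma_j\in A_j\cap\Omega$, as Link requires.

**Lemma 6.1.** *Let $\Omega$ enclose an inductive invariant $I$ that has a circuit with at most $s$ gates. Suppose that Link errs with probability at most $\eta$ on every input. Then Algorithm 2 returns an inductive invariant with probability at least $7/8-R\eta$.*

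*Proof.* In a given round, let $p(x)$ be the fraction of $V$ that accepts $x$. Hoeffding's inequality and a union bound over the states show that
$$|v(x)-p(x)|\le\Delta/4\quad\text{for all }x,\tag{2}$$
except with probability $2^{n+1}e^{-K\Delta^2/8}\le2^{-\lambda}\le1/(8R)$. So with probability at least $7/8-R\eta$, (2) holds in every round and Link never errs. Assume this.

*The invariant satisfies every constraint.* For steps 2(b)–(d), this holds because $I$ is an inductive invariant. For steps 2(e) and 3, it holds because $\Omega$ encloses $I$. For step 4, it holds because Link did not err. Hence $V$ is never empty.

*Every constraint removes at least a $\Delta/2$ fraction of $V$.*

- Step 2(b) removes a fraction $1-p(x)\ge1/4-\Delta/4$.
- Steps 2(c) and 2(e) remove a fraction of at least $1/2-\Delta/4$.
- Step 2(d) removes a fraction of at least $p(\sigma_j)-p(\sigma'_j)\ge\Delta/2$.
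- In step 3, (1) and $y\notin A_j$ give $|v(\sigma_j)-v(y)|\ge\Delta$. The fraction removed is at least $|p(\sigma_j)-p(y)|\ge\Delta/2$.
- In step 4, let $X$ be the number of $\sigma_j$ accepted by a uniform member of $V$. Then
$$M(1/2-\Delta/4)\le\mathbb EX\le r+M\Pr[X>r].$$
Since $M=4r$, the fraction removed is $\Pr[X>r]\ge1/4-\Delta/4$.

As $\Delta\le1/64$, each of these bounds is at least $\Delta/2$. After $R$ rounds without returning we would have $|V|\le2^\ell(1-\Delta/2)^R\le(2/e)^\ell<1$, a contradiction. ∎

### 6.2 Two Ways to Link

**Theorem 6.2.** *Suppose that the system has a $k$-fenced invariant $I$ with a circuit of at most $s$ gates and $b_\phi(I)\le r$. Then a circuit that is an inductive invariant can be found with probability at least $3/4$, using a SAT oracle, in expected time polynomial in the size of the system, $k$, $s$, $r$ and $1/\phi$. The system is accessed only through $O(r^2\ell)$ inductiveness checks and $O(r^2\ell\,n^3\phi^{-2}\log(2r\ell))$ $k$-BMC checks of single states.*

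*Proof.* Run Algorithm 2 with $\Omega=\Omega_k$. Link walks for $\lambda T$ steps from each $\sigma_j$, using at most one BMC check per step, and reports any walk that leaves its band.

Suppose that more than $r$ of the $\sigma_j$ lie in $I$. At most $r$ of the disjoint bands contain a bottleneck of $I$, so some $\sigma_j\in I$ has a band that contains none. Apply Lemma 4.6 to $\lambda$ consecutive segments of the walk from this state. The walk remains in its band with probability at most $4^{-\lambda}\le1/(8R)$.

Lemma 6.1 now gives success probability at least $3/4$. There are at most $RM$ inductiveness checks and $RM(\lambda T+1)$ BMC checks. ∎

**Theorem 6.3.** *Suppose that the system has a $k$-fenced, $\rho$-testable, $(r,D)$-covered invariant $I$ with a circuit of at most $s$ gates. Then a circuit that is an inductive invariant can be found with probability at least $3/4$, using a SAT oracle, in expected time polynomial in the size of the system, $k$, $s$, $r$, $D$ and $1/\rho$.*

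*Proof.* Run Algorithm 2 with the circuit $\Omega$ of Lemma 4.3, which encloses $I$ with probability at least $7/8$. Link asks the solver for a path in $\Omega$ of length at most $D$ between two of the states $\sigma_j$. Such a path leaves the band in which it starts.

If more than $r$ of these states lie in $I$, then two lie in the same piece of the cover, and the path exists. So Link never errs, and Lemma 6.1 applies with $\eta=0$. ∎

*Proof of Theorem 1.1(1).* Theorems 5.3, 6.2 and 6.3 cover the three pairs of conditions. Their algorithms never return a wrong answer. Their hypotheses persist when $k,r,s,D$ increase and $\phi,\rho$ decrease. So for $L=1,2,\dots$, run the relevant algorithm with $k=r=s=D=L$ and $\phi=\rho=1/L$. Beyond a polynomial value of $L$, each run succeeds with probability at least $3/4$. The expected total time is polynomial, and no parameter has to be known in advance. ∎

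### 6.3 From Rapid Mixing to Inference

Through Lemma 4.8, bounds on the mixing of the bit-flip walk become inference results. We give one instance, which includes all DNFs, disjunctions of read-once CNFs, and the example of §2. A function is *unate* if negating some of its variables makes it monotone.

**Corollary 6.4.** *Suppose that the system has a $k$-fenced invariant of circuit size $s$ that is a disjunction of $m$ conjunctions. Suppose that the conjuncts of each conjunction use pairwise disjoint variables, and that each conjunct is a linear inequality or a unate function true on at least a $\mu$ fraction of its assignments. Then an inductive invariant can be found with a SAT oracle in expected time polynomial in the size of the system, $k$, $s$, $m$ and $1/\mu$.*

*Proof.* Negating variables preserves expansion. A monotone set of density at least $\mu$ has expansion $\mu/16$ [Ding and Mossel 2014, Theorem 1.1]. The lazy bit-flip walk on the solutions of a knapsack inequality mixes in polynomial time [Morris and Sinclair 2004], so these sets have expansion $n^{-O(1)}$.

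A conjunction over disjoint variables induces a Cartesian product of graphs, with a cube factor for the unused variables. Ignore factors with one vertex. The Laplacian spectral gap of a product is the least gap of its factors. In a graph of degree at most $n$, expansion $\alpha$ implies a gap of at least $\alpha^2/(2n)$, and a gap $\gamma$ implies expansion $\gamma/2$ [see Mohar 1989].

So every disjunct has expansion inverse-polynomial in $n$ and $1/\mu$. Apply Lemma 4.8(1) and Theorem 6.2, repeating until an invariant is returned. ∎

## 7 Hardness Under a Single Condition

This section proves Theorem 1.1(2), and then shows that the dependence of Theorem 6.2 on $r$ and $1/\phi$ is unavoidable for black-box algorithms. Let $N=2^q$, identify $q$-bit strings with $0,\dots,N-1$, and write $\bar u$ for the string $u$ followed by its parity bit.

### 7.1 No Single Condition Suffices

**Theorem 7.1.** *Consider systems that have a $1$-fenced, $(1,2n)$-covered invariant $I$ with one fixed property from this list:*

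- *(a) $I$ has a circuit of size $O(n)$;*
- *(b) $I$ is $1$-testable;*
- *(c) $b_{1/2}(I)\le4$.*

*If a randomized polynomial-time algorithm with a SAT oracle distinguishes these systems from unsafe ones with bounded error, then $\Sigma_2^p\subseteq\mathrm{BPP}^{\mathrm{NP}}$, and the polynomial hierarchy collapses.*

*Proof of (a).* States are triples $(v,z,c)$ with $q+1$, $q$ and $2$ bits. Define rooms, tunnels and candidate invariants by
$$\mathrm{Room}_u=\{(\bar u,z,00):z\text{ arbitrary}\},$$
$$\mathrm{Tun}_a=\{(\bar u,a,01):u\le a\}\cup\{(v,a,11):v\text{ arbitrary}\},$$
$$I_a=\mathrm{Room}_0\cup\dots\cup\mathrm{Room}_a\cup\mathrm{Tun}_a.$$
Call the second part of the tunnel its *hub*. The set $I_a$ has a circuit of size $O(n)$. Each of its states is within $q+2$ steps of the hub, so its diameter is at most $3q+5\le2n$. No room with $u>a$ is adjacent to $I_a$.

Let $\mathit{Init}=\mathrm{Room}_0$, and let $\mathit{Bad}$ be the states with $c=10$. Put $\mathrm{next}(x)=(\overline{u+1},0,00)$ for $x\in\mathrm{Room}_u$ with $u<N-1$. For all other $x$, let $\mathrm{next}(x)$ be a fixed bad state. Say that $a$ *owns* the states of $\mathrm{Room}_a\cup\mathrm{Tun}_a$. Each state has at most one owner.

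Given a formula $\exists a\forall y.\,\psi(a,y)$, call $a$ *good* if $\forall y.\,\psi(a,y)$. Let $f(x,y)=x$ if $x$ has an owner $a$ and $\psi(a,y)$ holds, and let $f(x,y)=\mathrm{next}(x)$ otherwise.

If no value is good, the system can pass through all the rooms to $\mathit{Bad}$. If $a$ is the only good value, then $I_a$ is an inductive invariant. Its boundary states lie in no room and are not owned by $a$, so each has a transition to $\mathit{Bad}$. Thus $I_a$ is $1$-fenced.

Now conjoin random parity constraints on $a$ to $\psi$, as in Valiant and Vazirani [1986]. If there was no good value, there is still none. If there was one, then with probability $\Omega(1/q)$ exactly one remains. Running an amplified distinguisher on $O(q)$ independent trials therefore decides the formula. ∎

For the other two parts we reduce from the $\Pi_2^p$-complete problem $\forall a\exists y.\,\chi(a,y)$, where $a$ and $y$ have $q$ bits. This suffices because $\mathrm{BPP}^{\mathrm{NP}}$ is closed under complement.

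*Proof of (b).* States are triples $(v,y,c)$ with $2q+1$, $q$ and $2$ bits. For each pair $(a,z)$ of $q$-bit strings there is a room $\{(\overline{az},y,00):y\text{ arbitrary}\}$. Its *doors* are the states $(\overline{az},y,01)$ with $y\ge z$ and $\chi(a,y)$. The *hub* consists of all states with $c=11$. All remaining states are bad.

The rooms $(a,0)$ are initial. A state in room $(a,z)$ stays put if $\chi(a,z)$ holds. Otherwise it moves to a fixed state of room $(a,z+1)$, or to a bad state if $z=N-1$. States outside the rooms stay put. If the formula is false, the system is unsafe.

If it is true, let $I$ consist of the hub, all doors, and all rooms that have a door. It contains $\mathit{Init}$. If room $(a,z)$ has a door and $\chi(a,z)$ fails, then $z<N-1$ and room $(a,z+1)$ has a door. So $I$ is an inductive invariant.

A state that is neither in $I$ nor bad lies in a room without doors, and its neighbors are in that room or are bad. Hence $\partial^-(I)\subseteq\mathit{Bad}$, and $I$ is fenced and $1$-testable. Its diameter is at most $2(q+2)+(3q+1)\le2n$. ∎

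*Proof of (c).* For $0\le z\le N$, let $[a,z]$ be the state that consists of three copies of the binary encoding of $(a,z)$. Distinct states of this form are at Hamming distance at least three. The states $[a,0]$ are initial and the states $[a,N]$ are bad.

On input $y$, a state $[a,z]$ with $z<N$ moves to $[a,N]$ if $y<z$ and $\chi(a,y)$. Failing that, it moves to $[a,z+1]$ if $\neg\chi(a,z)$. In all other cases states stay put. If the formula is false, the counter reaches $N$ for some $a$, and the system is unsafe.

If it is true, let $W=\{[a,z]:\exists y<z.\,\chi(a,y)\}$ and $I=\neg W$. Then $W$ contains $\mathit{Bad}$, contains no initial state, and cannot be entered from $I$. Every state of $W$ can reach $\mathit{Bad}$ within one step. So $I$ is a $1$-fenced invariant.

Each state has at most one neighbor in $W$, and Lemma 4.8(2) gives $b_{1/2}(I)\le4$. Finally, take a shortest hypercube path between two states of $I$. Wherever it visits $w\in W$, exchange the flips just before and after $w$. This replaces $w$ by a state at distance two from it, which is in $I$. So $I$ has diameter at most $n$. ∎

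### 7.2 Query Lower Bounds

Suppose that an algorithm knows $\mathit{Init}$ and $\mathit{Bad}$ but sees $\delta$ only through queries. A query names two arbitrary sets of states and a number $j\ge1$, which is its *cost*. The oracle returns an execution of at most $j$ steps from the first set to the second, or says that none exists. Inductiveness checks and BMC checks are such queries.

**Theorem 7.2.** *For $n=2q+3$ there is a family of systems, each with a $1$-fenced invariant $I$ of circuit size $O(n)$ and $b_{1/(N+3)}(I)=1$, with the following property. Suppose that a randomized algorithm spends total cost at most $Q$, and finds an invariant with probability at least $1/2$ for every system in the family and every valid oracle. Then $Q\ge N/2-1$, whatever its computational power. The same holds for a family with $b_{1/2}(I)\le N$.*

*Proof.* Use the states, $\mathit{Init}$ and $\mathit{Bad}$ of Theorem 7.1(a). Let $\delta_*$ consist of all self-loops and all transitions $x\to\mathrm{next}(x)$. Obtain $\delta_a$ by deleting the transitions $x\to\mathrm{next}(x)$ for which $a$ owns $x$. As before, $I_a$ is a $1$-fenced invariant of $\delta_a$. Every invariant of $\delta_a$ contains $(\bar u,0,00)$ exactly when $u\le a$, so no set is an invariant for two values of $a$.

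Fix an answer to each query for $\delta_*$, and let the oracle for $\delta_a$ give that answer whenever it is valid. Negative answers are always valid, since $\delta_a\subseteq\delta_*$. Fix the algorithm's coins and run it on $\delta_*$ up to cost $Q$. The executions it receives contain at most $Q$ transitions, whose sources have at most $Q$ owners. For every other $a$, the run on $\delta_a$ is identical, and its output is correct for at most one such $a$. The success probability for uniform $a$ is thus at most $(Q+1)/N$.

To bound the bottleneck number, split $I_a$ into one connected block for each hub state. The block of $(\bar u,a,11)$ with $u\le a$ also contains $(\bar u,a,01)$ and $\mathrm{Room}_u$. The other blocks are singletons. Every block has at most $N+2$ states.

Let $S\subseteq I_a$ contain at most half of the hub. A block that meets $S$ either has its hub state in $S$ or contains an edge leaving $S$. The hub is a cube, so the number of hub states in $S$ is at most the number of hub edges leaving $S$. Hence $|S|\le(N+2)\,e_{I_a}(S)$. Every $1/(N+3)$-bottleneck therefore contains more than half of the hub, and no two are disjoint.

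For the second family, take all tunnels to be empty. The lower bound argument is unchanged. Now $I_a$ is a disjoint union of at most $N$ cubes, and every $1/2$-bottleneck contains more than half of one of them. ∎

The cost must therefore be $\Omega(1/\phi)$ even when $r=1$, and $\Omega(r)$ even when $\phi=1/2$. The dependence of Theorem 6.2 on these two parameters is optimal up to the degree of the polynomial.

## 8 Related Work

***Inference under the fence condition.*** Feldman et al. [2021] introduced the fence to analyze a model-based form of interpolation [McMillan 2003], using the monotone theory of Bshouty [1995]. They also simulate arbitrary exact learners when the fence holds in both directions. Feldman and Shoham [2022] need only one direction, for invariants with a short DNF and a short CNF. Their algorithms are deterministic and much simpler than ours. The observation that the fence lets an algorithm move between neighbors without leaving the invariant is due to Feldman et al. [2021]. Each backwards-fenced class shown to be efficiently inferable in these two works has short DNFs, and so falls under Corollary 6.4.

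***Inference and learning.*** Sampling consistent circuits with an NP oracle and letting them vote is the method of Bshouty et al. [1996]. It relies on labeled counterexamples, whereas inductiveness checks give only implications [Garg et al. 2014]. The family of thresholds, the linking step and the cardinality constraint in Algorithm 2 are what overcome this difference.

***Random walks.*** The bottleneck number restates the multiway expansion studied by Lee, Oveis Gharan and Trevisan [2014]. Alman et al. [2025] view the models of a DNF as a graph covered by expanders, and use random walks to list-decode a term in quasipolynomial time. Our proofs need only that walks escape or overlap, and never that they mix. Lutomirski [2011] observed that, given a procedure that mixes within components, deciding whether two elements share a component is in statistical zero knowledge. Lemma 5.2 rests on the same idea. What we add is its use inside an inductiveness query, together with the bound on the number of anchors.

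***Complexity of invariant inference.*** Lahiri and Qadeer [2009] and Feldman et al. [2020] proved hardness at the second level of the polynomial hierarchy, and the latter also proved exponential black-box lower bounds. We borrow their device of a system that enumerates the assignments of a quantified formula. Our constructions preserve hardness in the presence of a fence and a connected invariant of linear diameter.

## 9 Conclusion

For fenced invariants made of few pieces of small diameter, any two of shortness, testability and having few bottlenecks give efficient randomized inference with a SAT oracle. One alone does not, unless the polynomial hierarchy collapses. In particular, efficient SAT-based verification does not always require the promise of a short invariant.

We leave open whether the algorithms can be derandomized, and what the right exponents of $r$ and $1/\phi$ are. We also do not know whether the formula $\mathrm{Apart}$ has a version small enough for present-day solvers.
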